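\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\af}{\alpha_{\mathrm{f}}}
\newcommand{\chif}{\chi_{\mathrm{f}}}
\newcommand{\Haem}{\mathcal{H}_{\mathrm{f}}}
\newcommand{\Ent}{\mathrm{H}}

\title{\bf The Potential Shannon Capacity of a Graph\\ up to Exponential Blocklengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every $\varepsilon>0$ there is a constant $C$ such that
\[
\alpha(\Gr{G}_1\boxtimes\cdots\boxtimes\Gr{G}_k)\le \bigl(k^{C}e^{\varepsilon b}\bigr)^k\,\alpha(\Gr{G}_1)\cdots\alpha(\Gr{G}_k)
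\]
whenever the edges of each factor can be covered by $b$ bicliques. We apply this inequality to a question of Ac\'in et al.\ and of Lavi and Sason: is the fractional independence number $\af(\Gr{G})$ the supremum of the factors by which a graph $\Gr{G}$ can increase the Shannon capacity of another graph? The answer is positive for every $\Gr{G}$ under an exponential restriction on the blocklength. For every $\varepsilon>0$ and all large $n$, we construct a connected graph $\Gr{H}_n$ and a code of length $n$ for $\Gr{G}\boxtimes\Gr{H}_n$ that exceeds, by a factor of $(1-\varepsilon)\af(\Gr{G})$ per letter, every code for $\Gr{H}_n$ of length at most $e^{cn}$, where $c=c(\Gr{G},\varepsilon)>0$. The question for unrestricted blocklengths remains open. We show that a negative answer would yield graphs on $N$ vertices whose first $N^{\Omega(1)}$ strong powers miss the capacity by a factor of $N^{\Omega(1)}$. We also exhibit graphs on which, for such powers, our inequality is stronger by a factor of $N^{\Omega(1)}$ per letter than the Lov\'asz bound and the fractional Haemers bounds over all fields.
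\end{abstract}

\section{Introduction}\label{sec:intro}

The Shannon capacity $\Theta(\Gr{G})$ is the growth rate of the largest zero-error codes for a channel with confusion graph $\Gr{G}$ \cite{Shannon56}. Two channels may be worth more together than apart. Haemers \cite{Haemers79} found graphs with $\Theta(\Gr{G}\boxtimes\Gr{H})>\Theta(\Gr{G})\Theta(\Gr{H})$, and Alon \cite{Alon98} found graphs with $\Theta(\Gr{G}+\Gr{H})>\Theta(\Gr{G})+\Theta(\Gr{H})$. These two strict inequalities occur for the same pairs \cite{Schrijver23}. It is therefore natural to ask how much a given graph can contribute when its partner is chosen as well as possible.

For a single channel use, the answer is classical. By the work of Rosenfeld \cite{Rosenfeld67} and Hales \cite{Hales73},
\begin{align}\label{eq:hales}
\max_{\Gr{H}}\frac{\alpha(\Gr{G}\boxtimes\Gr{H})}{\alpha(\Gr{H})}=\af(\Gr{G}),
\end{align}
where $\af$ is the fractional independence number. Ac\'in, Duan, Roberson, Sainz, and Winter \cite{Acin17} considered the corresponding quantity for the capacity,
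\begin{align}\label{eq:potential}
\Lambda(\Gr{G})\triangleq\sup_{\Gr{H}}\frac{\Theta(\Gr{G}\boxtimes\Gr{H})}{\Theta(\Gr{H})},
\end{align}
which we call the \emph{potential Shannon capacity} of $\Gr{G}$. They noted that $\Lambda(\Gr{G})\le\af(\Gr{G})$, and asked whether a gap is possible. Lavi and Sason \cite[Section~8]{LaviS26} asked whether the graphs whose capacity is multiplicative with every partner are exactly those with $\Theta(\Gr{G})=\af(\Gr{G})$. Equivalent forms of universal multiplicativity are studied, and left open, in the recent work of Chen et al.\ \cite[Section~27]{Chen26}.

The difficulty is in the denominator of \eqref{eq:potential}. A large code for $\Gr{G}^n\boxtimes\Gr{H}$ is supplied by \eqref{eq:hales}, but one must then show that $\Gr{H}$ gains little from long codes of its own. The standard tools for this purpose are the Lov\'asz $\vartheta$-function \cite{Lovasz79} and the fractional Haemers bounds \cite{BukhC19}. As we show in Section~\ref{sec:comparison}, there is a graph $\Gr{G}$ for which none of them is sufficient, however $\Gr{H}$ is chosen.

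This paper develops a different upper bound, which works for every $\Gr{G}$ and for blocklengths up to an exponential function of $n$. It does not reach all blocklengths, so the two questions above are not settled in their original form. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} collects the definitions and the facts on graphs and entropy that are used later.
\item Section~\ref{sec:main} proves the main inequality (Theorem~\ref{thm:main}). If the edges of each factor can be covered by $b$ bicliques, then a strong product of $k$ graphs gains at most a factor of $k^{C(\varepsilon)}e^{\varepsilon b}$ per letter over the product of the independence numbers.
\item Section~\ref{sec:potential} constructs, for every $\Gr{G}$, partners that nearly attain $\af(\Gr{G})$ throughout an exponentially long range of blocklengths (Theorem~\ref{thm:potential}). In particular, if $\Theta_K$ denotes the capacity restricted to blocklengths at most $K$, then
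\[
\lim_{K\to\infty}\ \sup_{\Gr{H}}\ \frac{\Theta_K(\Gr{G}\boxtimes\Gr{H})}{\Theta_K(\Gr{H})}=\af(\Gr{G}).
\]
The quantity $\Lambda(\Gr{G})$ is obtained by exchanging the limit and the supremum. The section also shows that a graph with $\Lambda(\Gr{G})<\af(\Gr{G})$ would give rise to graphs whose capacity is approached only at very large blocklengths.
\item Section~\ref{sec:comparison} compares the new inequality with the Lov\'asz and fractional Haemers bounds.
\item Section~\ref{sec:outlook} states the problems that remain.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and graph operations}

All graphs are finite, simple, and undirected, and have at least one vertex. We write $[n]\triangleq\{1,\ldots,n\}$. The vertex set of $\Gr{G}$ is $V(\Gr{G})$, its complement is $\overline{\Gr{G}}$, and its independence number is $\alpha(\Gr{G})$. The edgeless graph on $L$ vertices is $\Gr{E}_L$.

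\begin{definition}[Graph operations]
\leavevmode
\begin{itemize}
\item The \emph{strong product} $\Gr{G}\boxtimes\Gr{H}$ has vertex set $V(\Gr{G})\times V(\Gr{H})$. Two distinct pairs are nonadjacent exactly when their entries in some coordinate are distinct and nonadjacent. The $k$th strong power is $\Gr{G}^k$, and $\Gr{G}^0\triangleq\Gr{E}_1$.
\item The \emph{OR-power} $\Gr{G}^{\vee n}$ has vertex set $V(\Gr{G})^n$. Two words are adjacent exactly when their entries in some coordinate are adjacent.
\item The \emph{disjoint union} is $\Gr{G}+\Gr{H}$, and $L\Gr{G}$ is the disjoint union of $L$ copies of $\Gr{G}$. The \emph{join} of $\Gr{G}$ and $\Gr{H}$ is obtained from $\Gr{G}+\Gr{H}$ by adding all edges between the two parts.
\end{itemize}
\end{definition}

\begin{definition}[Biclique covers]
A \emph{biclique} of $\Gr{G}$ is a pair $(A,B)$ of disjoint, possibly empty, vertex sets such that every vertex of $A$ is adjacent to every vertex of $B$. A \emph{biclique cover of size $b$} is a list of $b$ bicliques such that every edge joins the two sides of at least one of them.
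\end{definition}

\begin{lemma}\label{lem:or}
For every graph $\Gr{X}$ and $n\in\mathbb{N}$, we have $\alpha(\Gr{X}^{\vee n})=\alpha(\Gr{X})^n$, and $\Gr{X}^{\vee n}$ has a biclique cover of size $n\,|V(\Gr{X})|$.
\end{lemma}
\begin{proof}
A set of words is independent in $\Gr{X}^{\vee n}$ if and only if each of its $n$ projections is independent in $\Gr{X}$. For the cover, take for every $t\in[n]$ and $v\in V(\Gr{X})$ the biclique with sides $\{x:x_t=v\}$ and $\{x:x_t\text{ is adjacent to }v\}$.
\end{proof}

\subsection{The Shannon capacity and its upper bounds}

An independent set in a strong product is called a \emph{code}.

\begin{definition}[Truncated capacity and Shannon capacity]
For a real number $K\ge1$, let
\begin{align}
\Theta_K(\Gr{G})\triangleq\max_{1\le k\le K}\sqrt[k]{\alpha(\Gr{G}^k)},\qquad \Theta(\Gr{G})\triangleq\lim_{K\to\infty}\Theta_K(\Gr{G}).
\end{align}
\end{definition}

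The \emph{fractional independence number} $\af(\Gr{G})$ is the largest total weight of a nonnegative vertex weighting in which every clique has weight at most $1$. This linear program has a rational optimal solution, and its value equals the fractional chromatic number $\chif(\overline{\Gr{G}})$. Applying \eqref{eq:hales} repeatedly gives
\begin{align}\label{eq:halesj}
\alpha(\Gr{G}^j\boxtimes\Gr{H})\le\af(\Gr{G})^j\,\alpha(\Gr{H}),\qquad j\ge0.
\end{align}

The next result is needed only in Section~\ref{sec:comparison}. We denote the fractional Haemers bound over a field $\mathbb{F}$ by $\Haem(\,\cdot\,;\mathbb{F})$.

\begin{theorem}[\cite{Lovasz79,BukhC19}]\label{thm:known}
The functions $\vartheta$ and $\Haem(\,\cdot\,;\mathbb{F})$ are upper bounds on $\Theta$, and they are multiplicative under the strong product. Moreover, the following hold.
\begin{enumerate}
\item If the vertices of $\Gr{G}$ can be assigned unit vectors in $\mathbb{R}^d$ so that distinct nonadjacent vertices receive orthogonal vectors, then $\vartheta(\Gr{G})\le d$.
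\item If a matrix over $\mathbb{F}$, indexed by $V(\Gr{G})$, has rank at most $d$, has unit diagonal, and vanishes at all pairs of distinct nonadjacent vertices, then $\Haem(\Gr{G};\mathbb{F})\le d$.
\end{enumerate}
\end{theorem}

\subsection{Entropy}

Entropy is measured in nats and is denoted by $\Ent$. The binary entropy function $h$ is concave, increases on $[0,\frac12]$, and satisfies $h(p)\ge\min\{p,1-p\}$. By Pinsker's inequality, two distributions with relative entropy $D$ have total variation distance at most $\sqrt{D/2}$ (see \cite{CsiszarK11}). We also use the following standard continuity estimate.

\begin{lemma}\label{lem:continuity}
Let $(S,Y)$ and $(S',Y')$ take values in a finite set $\mathcal{S}\times\mathcal{Y}$ with $|\mathcal{S}|\le3$, and let their laws be at total variation distance at most $\tau$. Then, for every $\beta\in(0,1)$,
\begin{align}
\bigl|\Ent(S\mid Y)-\Ent(S'\mid Y')\bigr|\le\tau\ln\frac3\beta+\ln\frac1{1-\beta}.
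\end{align}
\end{lemma}
\begin{proof}
We may assume that $|\mathcal{S}|=3$. Let $q(s\mid y)\triangleq(1-\beta)\Pr(S=s\mid Y=y)+\beta/3$, where the conditional law is chosen arbitrarily if $\Pr(Y=y)=0$. The function $-\ln q$ takes values in $[0,\ln(3/\beta)]$. Hence,
\begin{align*}
\Ent(S'\mid Y')&\le\mathbb{E}[-\ln q(S'\mid Y')]\\
&\le\mathbb{E}[-\ln q(S\mid Y)]+\tau\ln\frac3\beta\\
&\le\Ent(S\mid Y)+\ln\frac1{1-\beta}+\tau\ln\frac3\beta .
\end{align*}
The other direction follows by symmetry.
\end{proof}

\section{Strong products of graphs with small biclique covers}\label{sec:main}

The main result of this paper is the following inequality.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there is a constant $C=C(\varepsilon)>0$ with the following property. Let $b,k\in\mathbb{N}$, and let each of the graphs $\Gr{G}_1,\ldots,\Gr{G}_k$ have a biclique cover of size $b$. Then,
\begin{align}\label{eq:main}
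\alpha(\Gr{G}_1\boxtimes\cdots\boxtimes\Gr{G}_k)\le\bigl(k^{C}e^{\varepsilon b}\bigr)^k\prod_{j=1}^k\alpha(\Gr{G}_j).
\end{align}
\end{theorem}

No restriction is placed on the orders or the independence numbers of the factors. For a single graph with a biclique cover of size $b$, the theorem gives $\Theta_K(\Gr{G})\le e^{2\varepsilon b}\alpha(\Gr{G})$ whenever $K\le e^{\varepsilon b/C}$.

The proof describes a codeword one letter at a time. At each step, the part that is already known determines a reference codeword. The two words must be nonadjacent in a coordinate that is still unknown, and this allows the side of several bicliques to be guessed correctly in that coordinate. Either the correct guess is an unlikely accident, or the unknown letter belongs to a short list.

Several ingredients have earlier sources. The use of a reference word follows the induction in the sunflower lemma of Erd\H{o}s and Rado \cite{ErdosR60}. Accidents are handled with a resampling table, as in Moser and Tardos \cite{MoserT10}. The bound on the lists is a version, for partial functions, of direct-product decoding \cite{IJKW10}, and it is proved by the conditioning method of \cite{Montanari08,RaghavendraT12}. The passage between bicliques and partial Boolean functions is used in \cite{AHHM21}, in connection with the clique versus independent set problem of Yannakakis \cite{Yannakakis91}.

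\subsection{Patterns, samples, and rules}

Fix a graph $\Gr{G}$ and a biclique cover $(A_1,B_1),\ldots,(A_b,B_b)$. The \emph{pattern} of a vertex $u$ is given by
\begin{align}
u(i)\triangleq\begin{cases}0,&u\in A_i,\\ 1,&u\in B_i,\\ *,&\text{otherwise},\end{cases}\qquad i\in[b].
\end{align}
Different vertices may have the same pattern. The definition of a cover gives two properties.
\begin{itemize}
\item[(P1)] Vertices $u$ and $u'$ are adjacent if and only if $\{u(i),u'(i)\}=\{0,1\}$ for some $i\in[b]$.
\item[(P2)] For every $p\in\{0,1\}^b$, the vertices $u$ with $u(i)\in\{p(i),*\}$ for all $i\in[b]$ form an independent set.
\end{itemize}

\begin{definition}[Samples, masks, and rules]
Let $\ell\in\mathbb{N}$.
\begin{itemize}
\item A \emph{sample} is a sequence $\sigma=(i_1,\ldots,i_\ell)\in[b]^\ell$. We write $u(\sigma)\triangleq(u(i_1),\ldots,u(i_\ell))$.
\item The \emph{mask} $m(u,\sigma)\in\{0,1\}^\ell$ indicates the positions of the symbols $*$ in $u(\sigma)$.
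\item A \emph{rule} is a map $\varphi\colon[b]^\ell\times\{0,1\}^\ell\to\{0,1,*\}^\ell$. A vertex $u$ \emph{matches} $\varphi$ at $\sigma$ if
\[
\varphi\bigl(\sigma,m(u,\sigma)\bigr)=u(\sigma).
\]
\end{itemize}
\end{definition}

Thus, a rule is told which of the sampled bicliques contain the vertex, and it has to name the correct side of each of them.

\subsection{A list-decoding lemma}

\begin{lemma}\label{lem:list}
For every $\varepsilon>0$, there are $\theta\in(0,1]$ and $T\in\mathbb{N}$ with the following property. Let $\Gr{G}$ have a biclique cover of size $b$, let $\ell\in\mathbb{N}$, and let $\varphi$ be a rule. Let $\mathcal{L}(\varphi)$ be the set of vertices that match $\varphi$ on a fraction at least $e^{-\theta\ell}$ of all samples. Then,
\begin{align}\label{eq:list}
|\mathcal{L}(\varphi)|\le\alpha(\Gr{G})\,e^{\varepsilon b+3T\ell}.
\end{align}
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\frac12]$ with $h(\gamma)\le\varepsilon$. Next choose $T$ large, $\beta\in(0,1)$ small, and finally $\theta\in(0,1]$ small, so that
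\begin{align}\label{eq:constants}
\frac{\ln3}{T}+\theta+2\omega\le\gamma,\qquad\text{where}\quad\omega\triangleq\sqrt{\frac\theta2}\,\ln\frac3\beta+\ln\frac1{1-\beta}.
\end{align}
These constants depend only on $\varepsilon$. We may assume that $\mathcal{L}(\varphi)$ is nonempty.

\medskip\noindent\emph{Step 1: The random variables.}
Let $U$ be uniform on $\mathcal{L}(\varphi)$. Given $U$, let $(I_1,\ldots,I_\ell)$ be uniform on the samples at which $U$ matches $\varphi$. Define
\[
S_r\triangleq U(I_r),\qquad M_r\triangleq\mathbf{1}\{S_r=*\},\qquad R_r\triangleq(I_r,S_r),\qquad r\in[\ell],
\]
and call $R=(R_1,\ldots,R_\ell)$ a \emph{record}. By the definition of $\mathcal{L}(\varphi)$,
\begin{align}\label{eq:record}
\Ent(R\mid U)=\Ent(I_1,\ldots,I_\ell\mid U)\ge\ell(\ln b-\theta).
\end{align}
Let $R^{(1)},\ldots,R^{(T)}$ be records that are conditionally independent given $U$. Let $I$ be uniform on $[b]$ and independent of all these variables, and put $S\triangleq U(I)$ and $M\triangleq\mathbf{1}\{S=*\}$.

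The numbers
\[
g_t\triangleq\Ent\bigl(S\mid I,R^{(1)},\ldots,R^{(t)}\bigr),\qquad0\le t\le T,
\]
are nonincreasing and lie in $[0,\ln3]$. Hence, there is $t<T$ with
\begin{align}\label{eq:stationary}
g_t-g_{t+1}\le\frac{\ln3}{T}.
\end{align}
Put $W\triangleq(R^{(1)},\ldots,R^{(t)})$, and from now on let $R$ denote $R^{(t+1)}$. A record takes at most $(3b)^\ell$ values. By \eqref{eq:record} and conditional independence,
\begin{align}\label{eq:information}
\Ent(U)-\Ent(U\mid W)=\Ent(W)-\Ent(W\mid U)\le t\ell(\ln3+\theta)\le3T\ell.
\end{align}

\medskip\noindent\emph{Step 2: The positions in a record are nearly uniform.}
Let $D_r\triangleq\ln b-\Ent(I_r\mid U,I_1,\ldots,I_{r-1})$. By \eqref{eq:record}, $\sum_rD_r\le\theta\ell$. Write $R_{<r}\triangleq(R_1,\ldots,R_{r-1})$. Since $W$ and $R$ are conditionally independent given $U$, the number $D_r$ is the relative entropy of the law of $(U,W,R_{<r},I_r)$ with respect to the law of $(U,W,R_{<r},I)$. Pinsker's inequality and Lemma~\ref{lem:continuity} therefore give
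\begin{align}
\Ent(S_r\mid I_r,R_{<r},W)&\ge\Ent(S\mid I,R_{<r},W)-\omega_r\ge g_{t+1}-\omega_r,\label{eq:compare1}\\
\Ent(M_r\mid I_r,W)&\le\Ent(M\mid I,W)+\omega_r,\label{eq:compare2}
\end{align}
where $\omega_r\triangleq\sqrt{D_r/2}\,\ln\frac3\beta+\ln\frac1{1-\beta}$. By the concavity of the square root, $\sum_r\omega_r\le\ell\omega$.

\medskip\noindent\emph{Step 3: Two estimates for the entropy of a record.}
We have $\Ent(I_r\mid R_{<r},W)\ge\Ent(I_r\mid U,R_{<r},W)=\ln b-D_r$. By the chain rule and \eqref{eq:compare1},
\begin{align}\label{eq:lower}
\Ent(R\mid W)\ge\ell\,(\ln b-\theta+g_{t+1}-\omega).
\end{align}
On the other hand, $U$ matches $\varphi$ at $(I_1,\ldots,I_\ell)$, so $R$ is a function of the pairs $(I_r,M_r)$, $r\in[\ell]$. By subadditivity and \eqref{eq:compare2},
\begin{align}\label{eq:upper}
\Ent(R\mid W)\le\ell\,\bigl(\ln b+\Ent(M\mid I,W)+\omega\bigr).
\end{align}
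Since $M$ is a function of $S$, combining \eqref{eq:constants}, \eqref{eq:stationary}, \eqref{eq:lower}, and \eqref{eq:upper} gives
\begin{align}\label{eq:side}
\Ent(S\mid M,I,W)=g_t-\Ent(M\mid I,W)\le(g_t-g_{t+1})+\theta+2\omega\le\gamma.
\end{align}

\medskip\noindent\emph{Step 4: An independent set that contains $U$.}
For $i\in[b]$, let $p_W(i)\in\{0,1\}$ be a value $s$ that maximizes $\Pr(U(i)=s\mid W)$ over $s\in\{0,1\}$. Let $E_i$ be the indicator of the event $U(i)=1-p_W(i)$, and let $E\triangleq(E_1,\ldots,E_b)$. Condition on $I$, on $W$, and on the event $M=0$. The probability that $S\ne p_W(I)$ is then at most $\frac12$, so it is at most the conditional entropy of $S$. Averaging and using \eqref{eq:side}, we get
\[
\frac1b\sum_{i=1}^b\Pr(E_i=1)\le\Ent(S\mid M,I,W)\le\gamma.
\]
Consequently, $\Ent(E)\le b\,h(\gamma)\le\varepsilon b$.

Flip $p_W$ at the positions where $E_i=1$. The resulting binary string agrees with the pattern of $U$ wherever that pattern is not $*$. By (P2), the pair $(W,E)$ thus determines an independent set that contains $U$, so $\Ent(U\mid W,E)\le\ln\alpha(\Gr{G})$. Together with \eqref{eq:information}, this yields
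\[
\ln|\mathcal{L}(\varphi)|=\Ent(U)\le3T\ell+\Ent(E)+\Ent(U\mid W,E)\le3T\ell+\varepsilon b+\ln\alpha(\Gr{G}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $k=1$ is trivial, so let $k\ge2$. Take $\theta$ and $T$ from Lemma~\ref{lem:list}, and set
\begin{align}\label{eq:ell}
\ell\triangleq\left\lceil\frac{\ln(8k^2)}{\theta}\right\rceil,\qquad\delta\triangleq e^{-\theta\ell}\le\frac1{8k^2}.
\end{align}
Fix a biclique cover of size $b$ for each factor. Let $\mathcal{C}$ be a largest code in $\Gr{G}_1\boxtimes\cdots\boxtimes\Gr{G}_k$, and order its words arbitrarily.

\begin{definition}[Views]
A \emph{view} $w$ consists of a set $F\subsetneq[k]$, a vertex $u_j\in V(\Gr{G}_j)$ for every $j\in F$, and a pair $(\sigma_j,m_j)\in[b]^\ell\times\{0,1\}^\ell$ for every $j\notin F$.
\begin{itemize}
\item A codeword $x$ \emph{fits} $w$ if $x_j=u_j$ for all $j\in F$, and $m(x_j,\sigma_j)=m_j$ for all $j\notin F$.
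\item The \emph{reference} of $w$ is the first codeword that fits $w$, if there is one.
\item For $j\notin F$, the rule $\varphi_{w,j}$ for $\Gr{G}_j$ is defined as follows. Given $(\sigma,m)$, replace the pair $(\sigma_j,m_j)$ in $w$ by $(\sigma,m)$. If the new view has a reference $y$, let $\varphi_{w,j}(\sigma,m)\triangleq y_j(\sigma)$. Otherwise, let $\varphi_{w,j}(\sigma,m)\triangleq(*,\ldots,*)$.
\end{itemize}
\end{definition}

Note that $\varphi_{w,j}$ does not depend on the pair $(\sigma_j,m_j)$. The next lemma is the only place where the independence of $\mathcal{C}$ is used.

\begin{lemma}\label{lem:match}
If a codeword $x$ fits a view $w$, then there is $j\notin F$ such that $x_j$ matches $\varphi_{w,j}$ at $\sigma_j$.
\end{lemma}
\begin{proof}
Let $y$ be the reference of $w$. We need an index $j\notin F$ with $y_j(\sigma_j)=x_j(\sigma_j)$. If $y=x$, any such index will do. Otherwise, since $\mathcal{C}$ is a code, $x_j$ and $y_j$ are distinct and nonadjacent for some $j$. This index is not in $F$. The strings $x_j(\sigma_j)$ and $y_j(\sigma_j)$ have their symbols $*$ in the same positions, and by (P1) they agree in all other positions.
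\end{proof}

A \emph{table} is a family of samples $\sigma_{j,t}\in[b]^\ell$, with $j\in[k]$ and $0\le t\le k$. Given a table and a codeword $x$, run the following procedure. Initially, $F=\varnothing$, and the current sample of coordinate $j$ is $\sigma_{j,0}$. Each step consists of three parts.
\begin{enumerate}
\item Form the view $w$ from $F$, the letters $x_j$ for $j\in F$, and the current samples of the other coordinates, together with the masks of $x$ on those samples.
\item Take the least $j\notin F$ such that $x_j$ matches $\varphi_{w,j}$ at its current sample. It exists by Lemma~\ref{lem:match}.
\item If $x_j\in\mathcal{L}(\varphi_{w,j})$, declare a \emph{success} and add $j$ to $F$. Otherwise, declare a \emph{failure}, discard the current sample of coordinate $j$, and replace it by the next sample of that coordinate in the table.
\end{enumerate}
The run is \emph{complete} once $F=[k]$, and it is \emph{aborted} at the $k$th failure. In both cases, it has at most $2k-1$ steps. Its \emph{log} lists the index $j$ and the outcome of every step. There are at most $(2k)^{2k}$ possible logs.

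\begin{lemma}\label{lem:abort}
Let the entries of the table be independent and uniform. For every $x\in\mathcal{C}$, the run is aborted with probability at most $2^{-k}$.
\end{lemma}
\begin{proof}
Fix a log with $k$ failures. The log prescribes, for each step, the set $F$ and the cells of the table that are current. For $r\in[k]$, let $j_r$ be the coordinate of the $r$th failure, and let $\tau_r$ be the table entry that is discarded at that failure. Let $w_r$ be the view formed from $x$, the prescribed set $F$, and the prescribed cells at that step. These objects are defined for every table, whether or not the run has the given log. Define the event
\[
\mathcal{B}_r\triangleq\bigl\{x_{j_r}\text{ matches }\varphi_{w_r,j_r}\text{ at }\tau_r,\ \text{ and }\ x_{j_r}\notin\mathcal{L}(\varphi_{w_r,j_r})\bigr\}.
\]
If the run has the given log, then all of $\mathcal{B}_1,\ldots,\mathcal{B}_k$ occur.

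Condition on all the table entries other than $\tau_r$. This fixes the rule $\varphi_{w_r,j_r}$. If $x_{j_r}$ belongs to its list, then $\mathcal{B}_r$ is impossible. If it does not, then $\mathcal{B}_r$ has conditional probability less than $\delta$, by the definition of the list. Furthermore, $\tau_r$ is not current at any later step, so the conditioning determines $\mathcal{B}_{r+1},\ldots,\mathcal{B}_k$. Hence,
\[
\Pr(\mathcal{B}_r\cap\cdots\cap\mathcal{B}_k)\le\delta\,\Pr(\mathcal{B}_{r+1}\cap\cdots\cap\mathcal{B}_k),\qquad r\in[k].
\]
The given log therefore occurs with probability at most $\delta^k$. By \eqref{eq:ell} and a union bound, the run is aborted with probability at most $(2k)^{2k}\delta^k\le2^{-k}$.
\end{proof}

By Lemma~\ref{lem:abort}, there is a table for which at least half of the codewords have complete runs. Fix such a table. A codeword with a complete run is determined by the following data:
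\begin{itemize}
\item its log;
\item its masks on the $k$ initial samples and on the at most $k-1$ replacement samples;
\item for every $j\in[k]$, the position of $x_j$ in the list $\mathcal{L}(\varphi_{w,j})$ at the success of coordinate $j$, with respect to a fixed order on $V(\Gr{G}_j)$.
\end{itemize}
Indeed, the initial masks determine the first view. Given the view at some step, the log identifies $j$ and the outcome. After a failure, the next mask determines the next view. After a success, the view determines the list, and the position in that list determines $x_j$ and hence the next view.

Counting these data with Lemma~\ref{lem:list} gives
\begin{align}
|\mathcal{C}|&\le2\,(2k)^{2k}\,2^{2k\ell}\prod_{j=1}^k\Bigl(\alpha(\Gr{G}_j)\,e^{\varepsilon b+3T\ell}\Bigr)\nonumber\\
&\le\Bigl(8k^2\,e^{(3T+2)\ell}\,e^{\varepsilon b}\Bigr)^k\prod_{j=1}^k\alpha(\Gr{G}_j).
\end{align}
For $k\ge2$, we have $8k^2\le k^5$ and $\ell\le7\theta^{-1}\ln k$. Thus, \eqref{eq:main} holds with $C=5+7(3T+2)/\theta$.\qed

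\section{Partners that nearly attain the fractional independence number}\label{sec:potential}

Throughout this section, $\Gr{G}$ is an arbitrary graph, and $\af$ stands for $\af(\Gr{G})$.

\subsection{The construction}

We start from the graph that is used to prove \eqref{eq:hales} in \cite{Rosenfeld67,Hales73}. Write an optimal weighting for $\af$ as $v\mapsto m_v/a$, with integers $m_v\ge0$ and $a\ge1$.

\begin{definition}\label{def:Z}
The graph $\Gr{X}$ has $m_v$ copies of each vertex $v$ of $\Gr{G}$. Two of its vertices are adjacent if they are copies of distinct nonadjacent vertices of $\Gr{G}$. For $n\in\mathbb{N}$, let $\Gr{Z}_n\triangleq\Gr{X}^{\vee n}$.
\end{definition}

The graph $\Gr{X}$ has $a\af$ vertices. An independent set of $\Gr{X}$ consists of copies of the vertices of a clique of $\Gr{G}$, so $\alpha(\Gr{X})\le a$.

\begin{lemma}\label{lem:Z}
The graphs $\Gr{Z}_n$ have the following properties.
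\begin{enumerate}
\item For $0\le j\le n$,
\begin{align}\label{eq:Zlower}
\alpha(\Gr{G}^j\boxtimes\Gr{Z}_n)\ge a^n\af^{\,j}.
\end{align}
\item For every $\eta>0$, there is $c>0$ such that, for all $n\in\mathbb{N}$ and $1\le K\le e^{cn}$,
\begin{align}\label{eq:Zupper}
\Theta_K(\Gr{Z}_n)\le a^ne^{2\eta n}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi\colon V(\Gr{X})^n\to V(\Gr{G})^n$ replace every copy by its original vertex. Consider distinct words $x,x'\in V(\Gr{X})^n$. If they are adjacent in $\Gr{Z}_n$, then $\pi(x)$ and $\pi(x')$ have distinct nonadjacent entries in some coordinate. Hence, the pairs $(\pi(x),x)$ form a code of size $(a\af)^n$ in $\Gr{G}^n\boxtimes\Gr{Z}_n$. This proves \eqref{eq:Zlower} for $j=n$. The other cases follow from \eqref{eq:halesj}, which gives $\alpha(\Gr{G}^n\boxtimes\Gr{Z}_n)\le\af^{\,n-j}\alpha(\Gr{G}^j\boxtimes\Gr{Z}_n)$.

For the second statement, apply Theorem~\ref{thm:main} with $\varepsilon=\eta/|V(\Gr{X})|$ and $b=n|V(\Gr{X})|$. By Lemma~\ref{lem:or}, we get $\Theta_K(\Gr{Z}_n)\le K^Ce^{\eta n}a^n$. Take $c=\eta/C$.
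\end{proof}

\subsection{Strong products and disjoint unions}

One letter of $\Gr{Z}_n$ serves $n$ letters of $\Gr{G}$. To obtain a partner for a single copy of $\Gr{G}$, we add a noiseless alphabet that is used in the remaining positions. A join with an edgeless graph is used to control short codes also in \cite[Lemma~2.2]{Chen26}.

\begin{theorem}\label{thm:potential}
For every graph $\Gr{G}$ and every $\varepsilon\in(0,1)$, there are positive constants $c$, $D$, and $n_0$ with the following property. For every integer $n\ge n_0$, there are a connected graph $\Gr{H}_n$ on at most $D^n$ vertices and an integer $L\ge1$ such that, for all $K$ with $n+1\le K\le e^{cn}$, the following hold.
\begin{enumerate}
\item The partner satisfies $L\le\Theta_K(\Gr{H}_n)\le(1+\varepsilon)L$.
\item The strong product satisfies
\begin{align}\label{eq:product}
(1-\varepsilon)\,\af\,\Theta_K(\Gr{H}_n)\le\sqrt[n]{\alpha\bigl((\Gr{G}\boxtimes\Gr{H}_n)^n\bigr)}\le\Theta_K(\Gr{G}\boxtimes\Gr{H}_n)\le\af\,\Theta_K(\Gr{H}_n).
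\end{align}
\item The disjoint union satisfies
\begin{align}\label{eq:sum}
(1-\varepsilon)\bigl(L\af+\Theta_K(\Gr{H}_n)\bigr)\le\Theta_K(L\Gr{G}+\Gr{H}_n)\le L\af+\Theta_K(\Gr{H}_n).
\end{align}
\end{enumerate}
The rightmost inequalities in \eqref{eq:product} and \eqref{eq:sum} hold for every graph in place of $\Gr{H}_n$, and for every $K\ge1$.
\end{theorem}

\begin{proof}
Let $\Gr{H}$ be any graph, and let $k\le K$. By \eqref{eq:halesj},
\begin{align*}
\alpha\bigl((\Gr{G}\boxtimes\Gr{H})^k\bigr)&\le\af^{\,k}\,\Theta_K(\Gr{H})^k,\\
\alpha\bigl((L\Gr{G}+\Gr{H})^k\bigr)&=\sum_{j=0}^k\binom kjL^j\,\alpha(\Gr{G}^j\boxtimes\Gr{H}^{k-j})\le\bigl(L\af+\Theta_K(\Gr{H})\bigr)^k.
\end{align*}
This proves the last assertion.

Choose $\eta>0$ with $e^{-4\eta}\ge1-\varepsilon$, and take $c$ from Lemma~\ref{lem:Z}. Let
\begin{align}\label{eq:L}
L\triangleq\bigl\lceil a^ne^{3\eta n}\bigr\rceil,\qquad\text{so that}\qquad a^n\ge\tfrac12Le^{-3\eta n},
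\end{align}
and let $\Gr{H}_n$ be the join of $\Gr{Z}_n$ and $\Gr{E}_L$. This graph is connected, and its order $(a\af)^n+L$ is at most $D^n$ for a suitable $D$.

The graph $\Gr{Z}_n+\Gr{E}_L$ is a spanning subgraph of $\Gr{H}_n$. By \eqref{eq:Zupper}, for $k\le e^{cn}$,
\[
\alpha(\Gr{H}_n^k)\le\sum_{j=0}^k\binom kj\alpha(\Gr{Z}_n^j)\,L^{k-j}\le\bigl(L+a^ne^{2\eta n}\bigr)^k.
\]
Consequently,
\begin{align}\label{eq:Hn}
L\le\Theta_K(\Gr{H}_n)\le(1+e^{-\eta n})L,\qquad1\le K\le e^{cn},
\end{align}
which gives the first statement for large $n$.

The graph $(\Gr{G}\boxtimes\Gr{H}_n)^n$ contains $\Gr{G}^n\boxtimes\Gr{Z}_n\boxtimes\Gr{E}_L^{n-1}$ as an induced subgraph. By \eqref{eq:Zlower} and \eqref{eq:L},
\begin{align}\label{eq:productlower}
\alpha\bigl((\Gr{G}\boxtimes\Gr{H}_n)^n\bigr)\ge a^n\af^{\,n}L^{n-1}\ge\tfrac12e^{-3\eta n}(\af L)^n.
\end{align}
Similarly, $(L\Gr{G}+\Gr{H}_n)^{n+1}$ contains $(L\Gr{G}+\Gr{E}_L)^n\boxtimes\Gr{Z}_n$ as an induced subgraph. Hence,
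\begin{align}
\alpha\bigl((L\Gr{G}+\Gr{H}_n)^{n+1}\bigr)&\ge L^n\sum_{j=0}^n\binom nj\alpha(\Gr{G}^j\boxtimes\Gr{Z}_n)\nonumber\\
&\ge L^na^n(\af+1)^n\nonumber\\
&\ge\frac{e^{-3\eta n}}{2(\af+1)}\,\bigl(L(\af+1)\bigr)^{n+1}.\label{eq:sumlower}
\end{align}
Take the $n$th root in \eqref{eq:productlower} and the $(n+1)$st root in \eqref{eq:sumlower}. By \eqref{eq:Hn}, in each case the ratio of the result to the claimed upper bound is at least
\[
\frac{e^{-3\eta}\,(2\af+2)^{-1/n}}{1+e^{-\eta n}}.
\]
This is at least $e^{-4\eta}\ge1-\varepsilon$ for all large $n$.
\end{proof}

The next corollary answers the questions of \cite{Acin17} and \cite{LaviS26} when the limit over the blocklength is taken after the supremum over the partner.

\begin{corollary}\label{cor:limit}
For every graph $\Gr{G}$,
\begin{align}\label{eq:limit}
\lim_{K\to\infty}\ \sup_{\Gr{H}}\ \frac{\Theta_K(\Gr{G}\boxtimes\Gr{H})}{\Theta_K(\Gr{H})}=\af(\Gr{G}).
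\end{align}
In particular,
\begin{align}\label{eq:uniform}
\lim_{K\to\infty}\ \sup_{\Gr{H}}\ \frac{\Theta_K(\Gr{G}\boxtimes\Gr{H})}{\Theta_K(\Gr{G})\,\Theta_K(\Gr{H})}=1\quad\Longleftrightarrow\quad\Theta(\Gr{G})=\af(\Gr{G}).
\end{align}
\end{corollary}
\begin{proof}
Fix $\varepsilon$, and apply Theorem~\ref{thm:potential} with $n=\lceil c^{-1}\ln K\rceil$. For large $K$, we have $n\ge n_0$ and $n+1\le K\le e^{cn}$. The supremum in \eqref{eq:limit} then lies between $(1-\varepsilon)\af$ and $\af$. This proves \eqref{eq:limit}, and \eqref{eq:uniform} follows since $\Theta_K(\Gr{G})\to\Theta(\Gr{G})$.
\end{proof}

\begin{remark}
For fixed $\Gr{G}$ and $\varepsilon$, the partner in this proof has $K^{O(1)}$ vertices. The joint code has length $O(\log K)$, while the partner on its own is allowed every length up to $K$.
\end{remark}

\subsection{What would a counterexample imply?}

Alon and Lubetzky \cite{AlonL06} showed that a fixed number of strong powers can miss the capacity by a power of the order of the graph. Chen et al.\ \cite{Chen26} strengthened the separation, again for a fixed number of powers. The next corollary shows that a negative answer to either question in Section~\ref{sec:intro} would produce such a separation for polynomially many powers.

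\begin{corollary}\label{cor:dichotomy}
Suppose that $\Lambda(\Gr{G})<\af(\Gr{G})$. Then, there is $\kappa>0$ such that the graphs $\Gr{Z}_n$, whose orders $N=|V(\Gr{X})|^n$ tend to infinity, satisfy
\begin{align}\label{eq:dichotomy}
\Theta(\Gr{Z}_n)\ge N^{\kappa}\max_{1\le k\le N^{\kappa}}\sqrt[k]{\alpha(\Gr{Z}_n^k)},\qquad n\in\mathbb{N}.
\end{align}
The hypothesis holds, in particular, if $\Theta(\Gr{G})<\af(\Gr{G})$ and $\Theta(\Gr{G}\boxtimes\Gr{H})=\Theta(\Gr{G})\Theta(\Gr{H})$ for all $\Gr{H}$.
\end{corollary}
\begin{proof}
Let $\rho\triangleq\af/\Lambda(\Gr{G})>1$. Since $\Lambda(\Gr{G})\ge1$, we have $|V(\Gr{X})|=a\af>1$. By \eqref{eq:Zlower} and $n$ applications of \eqref{eq:potential},
\[
(a\af)^n\le\Theta(\Gr{G}^n\boxtimes\Gr{Z}_n)\le\Lambda(\Gr{G})^n\,\Theta(\Gr{Z}_n),
\]
so $\Theta(\Gr{Z}_n)\ge a^n\rho^n$. On the other hand, \eqref{eq:Zupper} with $\eta=\frac14\ln\rho$ gives $\Theta_K(\Gr{Z}_n)\le a^n\rho^{n/2}$ for $K\le e^{cn}$. Thus, \eqref{eq:dichotomy} holds with
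\[
\kappa=\frac{\min\{c,\frac12\ln\rho\}}{\ln|V(\Gr{X})|}.
\]
For the last statement, multiplicativity with every partner gives $\Lambda(\Gr{G})=\Theta(\Gr{G})$.
\end{proof}

\section{Comparison with the Lov\'asz and Haemers bounds}\label{sec:comparison}

In this section, we show that the bounds in Theorem~\ref{thm:known} cannot replace Theorem~\ref{thm:main}. The example is built from a categorical product, which inherits upper bounds from both of its factors; see \cite{Zeiss26} for a recent use of this fact in the study of capacity. In the \emph{categorical product} $\Gr{Y}_1\times\Gr{Y}_2$, two pairs of vertices are adjacent if they are adjacent in both coordinates.

\begin{theorem}[Zhu \cite{Zhu11}]\label{thm:zhu}
For all graphs $\Gr{Y}_1$ and $\Gr{Y}_2$, we have $\chif(\Gr{Y}_1\times\Gr{Y}_2)=\min\{\chif(\Gr{Y}_1),\chif(\Gr{Y}_2)\}$.
\end{theorem}

Two idempotent matrices $P$ and $Q$ are \emph{orthogonal} if $PQ=QP=0$. A \emph{Kochen--Specker coloring} of a set of idempotents marks some of them, so that no two distinct orthogonal idempotents are both marked, and every orthogonal family with sum equal to the identity has a marked member.

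\begin{theorem}[\cite{KochenS67,BenZviMR17}]\label{thm:KS}
Neither the set of real symmetric $3\times3$ idempotent matrices nor the set of integer $3\times3$ idempotent matrices has a Kochen--Specker coloring.
\end{theorem}

\begin{lemma}\label{lem:example}
There is a graph $\Gr{G}$ with $\af(\Gr{G})>3$ such that $\vartheta(\Gr{G})\le3$, and $\Haem(\Gr{G};\mathbb{F})\le3$ for every field $\mathbb{F}$.
\end{lemma}
\begin{proof}
For each of the two sets in Theorem~\ref{thm:KS}, consider the infinite graph on its members of rank one, with orthogonality as adjacency. This graph has no independent set that meets every triangle. Indeed, such a set would extend to a Kochen--Specker coloring: mark the identity $\mathbf{I}$, do not mark $0$, and mark a matrix $Q$ of rank two exactly when $\mathbf{I}-Q$ is unmarked. By compactness, some finite induced subgraph also has no independent set that meets all its triangles. Call this subgraph $\Gr{Y}_1$ in the real symmetric case, and $\Gr{Y}_2$ in the integer case.

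An independent set contains at most one vertex of a triangle. Hence, in a fractional coloring of total weight at most $3$, every independent set of positive weight meets every triangle. It follows that $\chif(\Gr{Y}_1)>3$ and $\chif(\Gr{Y}_2)>3$. Let $\Gr{G}\triangleq\overline{\Gr{Y}_1\times\Gr{Y}_2}$. By Theorem~\ref{thm:zhu}, $\af(\Gr{G})>3$.

Distinct nonadjacent vertices of $\Gr{G}$ are orthogonal in both coordinates. Assign to each vertex a unit vector in the image of its first coordinate. Theorem~\ref{thm:known} then gives $\vartheta(\Gr{G})\le3$. The second coordinate of a vertex $x$ has the form $u_xv_x^{\mathrm T}$, with $u_x,v_x\in\mathbb{Z}^3$ and $v_x^{\mathrm T}u_x=1$. The integer matrix $(v_x^{\mathrm T}u_y)_{x,y}$ has unit diagonal, vanishes at distinct nonadjacent pairs, and has rank at most $3$ over every field. Thus, $\Haem(\Gr{G};\mathbb{F})\le3$.
\end{proof}

\begin{theorem}\label{thm:comparison}
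Let $\Gr{G}$ be the graph of Lemma~\ref{lem:example}, and let $\Gr{Z}_n$ be obtained from it as in Definition~\ref{def:Z}. There is $\kappa>0$ such that the following hold whenever $f$ is the Lov\'asz $\vartheta$-function or a fractional Haemers bound over any field.
\begin{enumerate}
\item For every graph $\Gr{H}$,
\begin{align}\label{eq:barrier}
\frac{\Theta(\Gr{G}\boxtimes\Gr{H})}{f(\Gr{H})}\le3<\af(\Gr{G}).
\end{align}
\item For every $n\in\mathbb{N}$, with $N=|V(\Gr{Z}_n)|$,
\begin{align}\label{eq:separation}
f(\Gr{Z}_n)\ge N^{\kappa}\max_{1\le k\le N^{\kappa}}\sqrt[k]{\alpha(\Gr{Z}_n^k)}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:known} and Lemma~\ref{lem:example}, $\Theta(\Gr{G}\boxtimes\Gr{H})\le f(\Gr{G})f(\Gr{H})\le3f(\Gr{H})$, which gives \eqref{eq:barrier}. Likewise, \eqref{eq:Zlower} gives $(a\af(\Gr{G}))^n\le3^nf(\Gr{Z}_n)$. Hence, $f(\Gr{Z}_n)\ge a^n\rho^n$ with $\rho=\af(\Gr{G})/3>1$. The calculation in the proof of Corollary~\ref{cor:dichotomy} now yields \eqref{eq:separation}, with a constant $\kappa$ that does not depend on $f$.
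\end{proof}

\begin{remark}
By \eqref{eq:barrier}, the equality $\Lambda(\Gr{G})=\af(\Gr{G})$ cannot be proved for this graph by bounding the capacity of the partner with one of these functions.
\end{remark}

\section{Outlook}\label{sec:outlook}

We close with three problems.
\begin{enumerate}
\item The factor $k^C$ in Theorem~\ref{thm:main} is the only reason for the restriction on the blocklength. \emph{Is there, for every $\varepsilon>0$, a constant $C'$ such that $\Theta(\Gr{G})\le C'e^{\varepsilon b}\alpha(\Gr{G})$ for every graph with a biclique cover of size $b$?} If so, \eqref{eq:Zupper} would hold for all $K$ once $n$ is large, and the proof of Theorem~\ref{thm:potential} would give $\Lambda(\Gr{G})=\af(\Gr{G})$ for every graph.
\item That factor arises from naming one of $k$ coordinates at each step, both in the description of a codeword and in the union bound of Lemma~\ref{lem:abort}. The factorial in the Erd\H{o}s--Rado lemma has the same origin. A proof of the sunflower conjecture has recently been announced (see the account in \cite{Sunflowers27}), and it is worth examining whether its methods apply here. We do not know how to deduce a positive answer to the first problem from the statement of that conjecture.
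\item Theorem~\ref{thm:main} gives a subexponential dependence on $b$, which is all that Section~\ref{sec:potential} requires. \emph{Can the gain per letter be bounded by a quasi-polynomial function of $b$ and $k$?}
\end{enumerate}

\end{document}
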